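# The Value of Locally and Imperfectly Shared Randomness in Distributed Goodness-of-Fit Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed goodness-of-fit testing, each user holds one sample from a distribution on $k$ symbols and sends a short or locally private message to a referee. A random seed known exactly to all users lowers the required number of users by a factor of up to $\sqrt k$. We determine, up to absolute constants, how much of this advantage survives when seeds can be shared only within prescribed, arbitrarily overlapping groups. The seeds may in addition be either noisy or short.

For every collection of groups, the answer is governed by the maximum of $\sum_C|C|^2$ over partitions of the users into sets $C$ that each have a common seed. In particular, giving a seed to every set of $t$ users is no better, up to a constant, than using disjoint groups of size $t$. A public seed that each user receives with bitwise correlation $\rho$ costs a factor $\rho^{-2}$, until the private-coin rate is reached. The known rates for private, public and bounded-length public coins are special cases. The lower bound rests on a dimension-free inequality for sums of positive semidefinite matrices that depend on overlapping sets of independent sources.

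## 1 Introduction

A basic task in federated data analysis is to check whether data held by many users follow a given model. Limits on bandwidth or privacy usually prevent the users from sending their samples, so each user sends a coarse summary. How informative these summaries are depends on whether the users can coordinate, at random, the way in which they summarize.

For a distribution on $k$ symbols, distance parameter $\varepsilon$ and one-bit messages, order $k^{3/2}/\varepsilon^2$ users are necessary and sufficient with private coins. With a public coin, the number drops to $k/\varepsilon^2$ [1, 2]. The same gap appears under local differential privacy [3], and Ref. [4] found the optimal rate for a public coin of $s$ bits. The role of public coins has since been studied in Gaussian models [5, 6] and under user-level privacy [7].

In these results, the seed that coordinates the users reaches all of them without error. Users may instead hold pairwise keys, belong to several overlapping sites with a seed for each, or listen to a noisy beacon. Communication complexity has studied both randomness shared by subsets of players [8] and imperfectly shared randomness [9, 10]. To our knowledge, their value for distributed testing was open. The lower bound of Ref. [4] counts the total number of shared bits, and it reduces to the public-coin bound once that number reaches $\log_2 k$. The whole range between the two rates above was therefore possible.

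Impossibility results about agreement do not answer the question. Users with no common source cannot all agree on a random bit [11], and users with noisy copies of a source are unlikely to agree on a long random string [12]. But the power of a test comes from correlations between *pairs* of summaries, and exact agreement is unnecessary. Indeed, we will see that a constant level of noise costs only a constant factor. One might similarly hope that many overlapping local seeds, which make every pair of users dependent, could replace a public one.

We show that they cannot. For every pattern of sharing, an optimal protocol (up to constants) splits the users into disjoint groups and ignores all other seeds. We give matching upper and lower bounds for both communication and privacy constraints.

Section 2 defines the model, and Section 3 states the results. Sections 4 and 5 give rules for proving that testing is feasible and that it is infeasible. Section 6 combines these rules, and Section 7 lists what remains open. The matrix inequality is proved in Appendix A.

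## 2 Preliminaries

The symbols $c$ and $C$ denote positive absolute constants that may change from line to line. We write $a\asymp b$ when $cb\le a\le Cb$. Vector norms without a subscript are Euclidean. For real symmetric matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$, the Frobenius norm is $\|A\|_F$, and $\preceq$ is the positive semidefinite order. We often use that $\langle A,B\rangle\ge0$ when $A,B\succeq0$. It follows that $0\preceq A\preceq B$ implies $\|A\|_F\le\|B\|_F$.

### 2.1 Networks of shared randomness

As is customary for latent common causes [13], we describe who can share a source by a simplicial complex.

**Definition 1 (Network).** A *network* on the users $[n]$ is a family $\mathcal B$ of subsets of $[n]$ that contains all singletons and is closed under taking subsets. Its members are called *faces*. For $B\subseteq[n]$, the faces disjoint from $B$ form a network on $[n]\setminus B$, denoted $\mathcal B\setminus B$. The network is *complete* if $[n]$ is a face.

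**Definition 2 (Coordination number).** The *coordination number* $P(\mathcal B)$ is the maximum of $\sum_j|C_j|^2$ over all partitions of the users into faces $C_j$. It is $0$ if there are no users.

The *greedy partition* is obtained by repeatedly removing a largest face among the remaining users. Let $w_i$ be the size of the part that contains user $i$. The following argument is familiar from minimum-entropy set cover [14].

**Lemma 1 (Greedy weights).**

1. For every $t\ge0$, each face contains at most $t$ users with $w_i\le t$.
2. We have $\sum_iw_i\le P(\mathcal B)$, and $P(\mathcal B\setminus B)\le2\sum_{i\notin B}w_i$ for every $B$.

*Proof.* For a face $F$, the set $F'=\{i\in F:w_i\le t\}$ is also a face. If it is nonempty, consider the first greedy part that meets it. This part has size at most $t$, and all of $F'$ was available when it was chosen. Hence $|F'|\le t$.

The sum $\sum_iw_i$ is the value of the greedy partition, so it is at most $P(\mathcal B)$. By part 1, the $j$th smallest weight in a face $F$ is at least $j$. Thus $|F|^2\le2\sum_{i\in F}w_i$, and we sum this over a partition of $[n]\setminus B$. ∎

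### 2.2 Testing under information constraints

User $i$ holds a sample $X_i$. The samples are independent, with a common unknown law $p$ on $[k]$. Let $u$ be the uniform law.

**Definition 3 (Protocol).** Fix a network $\mathcal B$, a *correlation* $\rho\in[0,1]$ and a *budget* $s\in\{0,1,\dots,\infty\}$. A protocol proceeds as follows.

- It uses finitely many independent uniform bits $U_a\in\{\pm1\}$, independent of the samples. Each bit is assigned to a face $F_a$, and each user lies in $F_a$ for at most $s$ indices $a$.
- User $i$ receives $Z_i=(U_a\xi_{ia})_{a:\,i\in F_a}$. The $\xi_{ia}$ are signs with mean $\rho$, independent of each other and of everything else.
- User $i$ passes $X_i$ through a channel $W_i^{Z_i}$ with a finite output alphabet and sends the output to the referee. Private randomness is unrestricted.
- The referee accepts or rejects on the basis of the messages.

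Every channel $W=W_i^z$ must obey one of two constraints. To treat them together, we attach parameters $L$ and $\alpha$ to each.

| Constraint | Requirement on $W$ | $L$ | $\alpha$ |
|---|---|---|---|
| $\ell$-bit messages, $\ell\ge1$ | at most $2^\ell$ outputs | $\min(2^\ell,k)$ | $1$ |
| $\alpha$-local privacy, $0<\alpha\le1$ | $W(y\mid x)\le e^\alpha W(y\mid x')$ for all $x,x',y$ | $1$ | $\alpha$ |

**Definition 4 (Feasibility).** A protocol *succeeds* if it accepts with probability at least $2/3$ when $p=u$, and rejects with probability at least $2/3$ whenever $d_{\rm TV}(p,u)\ge\varepsilon$. Testing is *feasible* if some protocol succeeds.

Throughout, $k\ge4$ and $0<\varepsilon\le1$. We set

$$D=\frac kL,\qquad \Lambda=\frac{k^2}{L\alpha^4\varepsilon^4}.$$

Note that $1\le D\le\Lambda$. In this notation, the known public-coin rate is $\sqrt\Lambda$ users and the known private-coin rate is $\sqrt{D\Lambda}$ users [1–3].

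## 3 Objectives and Methods

### 3.1 Full solution for arbitrary networks

We consider two settings and define a quantity $\Psi$ in each.

**(a) Noisy seeds.** For $s=\infty$ and any $\rho\in[0,1]$, let

$$\Psi=\frac{n^2}{D}+\rho^4P(\mathcal B).$$

**(b) Short seeds.** For $\rho=1$ and any finite $s$, let

$$\Psi=\frac{n^2}{D}+\min_{B\subseteq[n]}\left\{\frac{2^s|B|^2}{D}+P(\mathcal B\setminus B)\right\}.$$

**Theorem 1 (Characterization of feasibility).** There are absolute constants $c_0,C_0>0$ such that the following holds for every network, under either constraint and in either setting.

1. If $\Psi\ge C_0\Lambda$, then testing is feasible.
2. If $\Psi\le c_0\Lambda$ and $\varepsilon\le1/8000$, then testing is not feasible.

In part 1, the referee needs no access to the shared bits. Part 2 holds even if the referee is given all the $U_a$ and all the $Z_i$.

Part 1 extends to testing identity to any fixed law on $[k]$. By Ref. [15], a randomized map into $[6k]$ sends that law to the uniform law, and sends every $\varepsilon$-far law to one that is $\varepsilon/3$-far from uniform. Each user can apply this map privately.

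### 3.2 Special cases: groups of bounded size and public coins

**Corollary 1 (Groups of size $t$).** Let the faces be all sets of at most $t$ users, where $1\le t\le\infty$. For $\varepsilon\le1/8000$, the least number of users for which testing is feasible satisfies

$$n^*\asymp\min\left\{\sqrt{D\Lambda},\ \max\left\{\frac{\sqrt\Lambda}{\rho^2},\ \frac{\Lambda}{\rho^4t}\right\}\right\}\qquad\text{in setting (a)},$$

$$n^*\asymp\min\left\{\sqrt{D\Lambda},\ \max\left\{\sqrt\Lambda,\ \frac\Lambda t,\ \sqrt{\frac{D\Lambda}{2^s}}\right\}\right\}\qquad\text{in setting (b)}.$$

*Proof.* Here $P(\mathcal B)\asymp n\min(n,t)$. In setting (b), either $B$ or its complement contains at least half of the users. The minimum over $B$ is therefore of order $\min\{2^sn^2/D,\ n\min(n,t)\}$. Now solve $\Psi\asymp\Lambda$ for $n$. ∎

Taking $t=\infty$ in setting (b) recovers the rates of Refs. [1–4]. Taking $t=\infty$ in setting (a) gives the rate for an imperfect public coin,

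$$n^*\asymp\sqrt\Lambda\,\min\{\rho^{-2},\sqrt D\}.$$

### 3.3 Significance for protocol design

With perfect and unlimited seeds, groups begin to help only when their size exceeds $\sqrt{\Lambda/D}=\sqrt k/(\alpha^2\varepsilon^2)$. Under a communication constraint, this threshold does not depend on the message length. Between this size and $\sqrt\Lambda$ there is a third rate, $\Lambda/t$, which scales as $\varepsilon^{-4}$. Pairwise keys give no more than a constant-factor improvement, although they make every two users dependent.

For a general network, the greedy partition is computable in polynomial time from the list of maximal faces. By Lemma 1, it approximates $P(\mathcal B)$ within a factor of two. Our protocols share seeds only within pieces of its parts.

## 4 Rules for Establishing Feasibility

The protocol uses random sign sketches. Random projections were used with imperfectly shared randomness in Ref. [10]. Short lists of sketches were used to save public randomness in Ref. [4], and Lemma 2 is a variant of that idea.

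### 4.1 Sign vectors

Fix $R=70$ and an integer $D'\ge1$. A *tuple* consists of $R$ vectors $\sigma^1,\dots,\sigma^R\in\{\pm1\}^{D'}$. Let $\delta=(\delta_b)_b$ be a finite collection of vectors in $\mathbb R^{D'}$, and put $\|\delta\|^2=\sum_b\|\delta_b\|^2$. We call a tuple *good* for $\delta$ if

$$\sum_{r=1}^R\sum_b\langle\sigma^r,\delta_b\rangle^2\ge\tfrac14\|\delta\|^2 .$$

**Lemma 2 (Good tuples).** For every $\delta$, a uniformly random tuple is good with probability at least $0.99$. Moreover, there is a list of $N$ tuples, where $N$ is a power of two and $D'\le N\le CD'$, such that for every $\delta$ at least $99\%$ of the list is good.

*Proof.* Say that a tuple *misses* a unit vector $y$ if $|\langle\sigma^r,y\rangle|\le1/\sqrt2$ for all $r$. For uniform $\sigma$, we have $\mathbb E\langle\sigma,y\rangle^2=1$ and $\mathbb E\langle\sigma,y\rangle^4\le3$. By the Paley–Zygmund inequality, a random tuple misses $y$ with probability at most $(11/12)^{70}<1/400$.

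Which of $2N$ given tuples miss $y$ is determined by $4RN$ affine inequalities in $y$. As $y$ varies, there are therefore at most $(4eRN/D')^{D'}$ patterns. Draw $N$ independent random tuples. By the Vapnik–Chervonenkis inequality [16], the probability that more than $N/200$ of them miss some common $y$ is at most

$$4\,(4eRN/D')^{D'}\exp\!\left(-\frac{N}{8\cdot400^2}\right).$$

This is less than $1$ once $N/D'$ exceeds an absolute constant. Fix a list for which this event does not occur.

For a uniformly random tuple, or a random member of this list, the expected sum of $\|\delta_b\|^2$ over those $b$ whose direction is missed is at most $\|\delta\|^2/200$. By Markov's inequality, this sum is at most $\|\delta\|^2/2$ with probability at least $0.99$. In that case the tuple is good. ∎

### 4.2 The team rule

We use the existence of constant-degree expanders of every size [17]. There are an even absolute constant $d$ and, for every $k$, a $d$-regular multigraph on $[k]$ such that

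$$\sum_{\text{edges }xy}(p(x)-p(y))^2\ge c\,\|p-u\|^2\quad\text{for every law }p.$$

Orient its $dk/2$ edges. Divide them into $L'=\max(1,\lfloor L/2\rfloor)$ *blocks*, each containing at most $D'=\lceil dk/(2L')\rceil$ edges. Then $D\le D'\le CD$. Fix the list of Lemma 2 for this $D'$, so that $D\le N\le CD$.

**Definition 5 (Balanced family).** A *family* is a collection of disjoint sets of users $C_j$ with $|C_j|=Rg_j$, where the $g_j\ge2$ are integers. The *weight* of $C_j$ is $g_j^2$, and the weight of the family is $\Gamma=\sum_jg_j^2$. The family is *$m$-balanced* if $g_j^2\le\Gamma/m$ for all $j$.

**Proposition 1 (Team rule).** There is an absolute constant $C_1$ such that testing is feasible whenever some family satisfies one of the following conditions.

1. Its sets are faces, $s=\infty$, and $\rho^4\Gamma\ge C_1\Lambda$.
2. Its sets are faces, $\rho=1$, it is $m$-balanced for $m=\max(1,N/2^s)$, and $\Gamma\ge C_1\Lambda$.
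3. It is $m$-balanced for $m=N$, and $\Gamma\ge C_1\Lambda$. In this case no shared bits are used.

*Proof.* **Preprocessing.** A user with sample $X$ privately picks one of the $d$ edge-ends at $X$, uniformly at random. This gives an edge $e$ and a sign $\tau$, equal to $+1$ for a head and $-1$ for a tail. Define

$$\delta_e=\mathbb E[\tau\,\mathbf 1\{\text{the edge is }e\}]=\frac{p(\operatorname{head}e)-p(\operatorname{tail}e)}{d}.$$

Let $\delta_b\in\mathbb R^{D'}$ list these numbers for the edges of block $b$, padded with zeros. Let $q$ be the law of the block containing the chosen edge, and put $x=k\|p-u\|^2$. Then

$$\|\delta\|^2\ge\frac{cx}{k},\qquad \|q\|^2\le D'\|p\|^2=\frac{D'(1+x)}{k}.\tag{1}$$

The first bound is the expansion property. For the second, edge $e$ has probability $(p(\operatorname{head}e)+p(\operatorname{tail}e))/d$. The squares of these probabilities sum to at most $2\|p\|^2/d\le\|p\|^2$, and we apply Cauchy–Schwarz within each block.

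**Choosing a tuple for each set.** In case 1, the tuple of $C_j$ consists of $RD'$ fresh bits assigned to the face $C_j$.

In cases 2 and 3, split the list into $m$ sublists of equal length. Assign the sets $C_j$, one at a time, to a sublist whose current total weight is smallest. By balance, each sublist receives weight at most $2\Gamma/m$. Each set selects a uniformly random tuple from its sublist. This takes $\log_2(N/m)$ shared bits, which is at most $s$ in case 2 and is zero in case 3.

In every case, Lemma 2 shows that the expected total weight of the sets whose tuple is not good for $\delta$ is at most $2\Gamma/100$. With probability at least $0.96$, therefore,

$$\text{the sets with a good tuple have total weight at least }\Gamma/2.\tag{2}$$

**Messages.** Split each $C_j$ into $R$ *teams* of size $g_j$. Team $r$ uses the vector $\sigma^r$ of its set's tuple. Suppose that a user's edge is in position $h$ of block $b$. The user sends $b$, together with the product of $\tau$ and the user's own copy of $\sigma^r(h)$. Users outside the family send a constant.

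Under the communication constraint, there are $2L'\le2^\ell$ possible messages. Under the privacy constraint there is only one block, and the user flips the sign with probability $1/(1+e^\alpha)$ before sending it. Both constraints are thus satisfied.

Represent a message by $V_i\in\mathbb R^{L'}$, the transmitted sign times the $b$th basis vector. Conditionally on the bits $U$, these vectors are independent. Within team $(j,r)$, they are identically distributed with

$$\mu_{jr}:=\mathbb E[V_i\mid U]=\lambda\,\big(\langle\sigma^r,\delta_b\rangle\big)_b,\qquad \mathbb E[V_iV_i^{\mathsf T}\mid U]=\operatorname{diag}(q).$$

Here $\lambda=\bar\rho$ under the communication constraint and $\lambda=\bar\rho\tanh(\alpha/2)$ under the privacy constraint, where $\bar\rho=\rho$ in case 1 and $\bar\rho=1$ otherwise. In particular, $\lambda\ge\bar\rho\alpha/3$.

**The test.** Let $S$ be the sum of $\langle V_i,V_{i'}\rangle$ over unordered pairs of distinct teammates. The referee rejects if $S\ge2\nu_0$, where $\nu_0=\sqrt{R\Gamma D'/k}$.

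The conditional mean of $S$ is

$$\bar S=\sum_{j,r}\binom{g_j}{2}\|\mu_{jr}\|^2\ge\frac14\sum_{j,r}g_j^2\|\mu_{jr}\|^2 .$$

Disjoint pairs have conditional covariance zero. A single pair has variance at most $\|q\|^2$. Two pairs with one common user have covariance at most $\sum_bq_b\,\mu_{jr}(b)^2\le\|q\|\,\|\mu_{jr}\|^2$. Put $\nu=\nu_0\sqrt{1+x}$. Using $g_j\le\sqrt\Gamma$ and Eq. (1),

$$\operatorname{Var}(S\mid U)\le\sum_{j,r}\left(g_j^2\|q\|^2+g_j^3\|q\|\,\|\mu_{jr}\|^2\right)\le\nu^2+4\nu\bar S.\tag{3}$$

If $p=u$, then $\bar S=0$ and $\nu=\nu_0$. By Chebyshev's inequality, the referee rejects with probability at most $1/4$.

If $d_{\rm TV}(p,u)\ge\varepsilon$, then $x\ge4\varepsilon^2$, so $x/\sqrt{1+x}\ge\varepsilon^2$. On the event (2), we have $\bar S\ge\lambda^2\Gamma\|\delta\|^2/32$. Hence

$$\frac{\bar S}{\nu}\ge c\,\lambda^2\sqrt{\frac{\Gamma}{kD'}}\;\frac{x}{\sqrt{1+x}}\ge c\,\bar\rho^{\,2}\sqrt{\frac\Gamma\Lambda}\ge200$$

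when $C_1$ is large enough. By Eq. (3) and Chebyshev's inequality, $S\ge\bar S/2\ge2\nu_0$ with conditional probability at least $0.9$. The referee thus rejects with probability at least $0.96\cdot0.9>2/3$. ∎

### 4.3 Finding a balanced family

For an integer $m\ge1$, define

$$P_m(\mathcal B)=\min_{B\subseteq[n]}\left\{\frac{|B|^2}{m}+P(\mathcal B\setminus B)\right\}.$$

Since $|F|^2\le2|F\cap B|^2+2|F\setminus B|^2$ for every face $F$, we have $P_1(\mathcal B)\ge P(\mathcal B)/2$.

**Lemma 3 (Balancing).** For every network and every $m$, there is an $m$-balanced family of faces, possibly empty, whose weight satisfies $P_m(\mathcal B)\le C(\Gamma+n)$.

*Proof.* For a greedy part of size $G$, put $h=\lfloor G/R\rfloor$. For each integer $t\ge2$, form a family as follows.

- A part with $h\ge t$ contributes $\lfloor h/t\rfloor$ disjoint subsets of size $Rt$. Their total weight is at least $Gt/(4R)$.
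- A part with $2\le h<t$ contributes one subset of size $Rh$. Its weight is at least $G^2/(4R^2)$.
- A part with $h<2$ contributes nothing. For such a part, $G^2\le2RG$.

Let $\Gamma(t)$ be the weight of this family, and let $B(t)$ be the union of the parts of the first kind. These estimates and Lemma 1 give

$$|B(t)|\le\frac{4R\,\Gamma(t)}{t},\qquad P(\mathcal B\setminus B(t))\le8R^2\Gamma(t)+4Rn.$$

Choose the smallest power of two $t\ge2$ with $\Gamma(t)<mt^2$. It exists because $\Gamma(t)\le n^2$. Then $|B(t)|^2/m\le16R^2\Gamma(t)$, and so

$$P_m(\mathcal B)\le24R^2\Gamma(t)+4Rn.$$

If $t=2$, then $\Gamma(t)\le2n$ and the empty family suffices. Otherwise, minimality gives $\Gamma(t/2)\ge m(t/2)^2>\Gamma(t)/4$. The family for $t/2$ is then $m$-balanced and has the required weight. ∎

## 5 Rules for Establishing Infeasibility

### 5.1 Information matrices

This subsection adapts the chi-square contraction method of Ref. [1]. For a channel $W$, let $v_y=(W(y\mid x))_{x\in[k]}$, and let $\bar v_y$ be the average of its entries. Omitting outputs with $\bar v_y=0$, define

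$$H(W)=\frac1{4\alpha^2}\sum_y\frac{(v_y-\bar v_y\mathbf 1)(v_y-\bar v_y\mathbf 1)^{\mathsf T}}{k\,\bar v_y}.$$

Under either constraint,

$$0\preceq H(W)\preceq I,\qquad\operatorname{tr}H(W)\le L.\tag{4}$$

For the communication constraint, note that $H(W)\mathbf 1=0$. If $f\perp\mathbf 1$, Cauchy–Schwarz gives $\sum_y\langle v_y,f\rangle^2/(k\bar v_y)\le\|f\|^2$. Also, the rank is at most $L$. For the privacy constraint, $|v_y(x)-\bar v_y|\le(e^\alpha-1)\bar v_y\le2\alpha\bar v_y$, so the trace is at most $1$.

**Lemma 4 (Chi-square rule, adapted from Ref. [1]).** Suppose that $\varepsilon\le1/8000$ and that a protocol succeeds, possibly with a referee who sees all the $U_a$ and $Z_i$. Let $\Pi$ be the orthogonal projection onto a fixed subspace $\mathcal E\subseteq\mathbf 1^\perp$ of dimension at least $k/2$. Then

$$\mathbb E\Big\|\sum_i\Pi\,H(W_i^{Z_i})\,\Pi\Big\|_F^2\ge cL\Lambda .$$

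*Proof.* Let $\gamma$ be the standard Gaussian measure on $\mathcal E$, and let $K=\mathcal E\cap[-1,1]^k$. Draw $z$ from $\gamma$ conditioned on $K$.

Šidák's inequality [18] states that $\gamma(K)\ge\prod_x\gamma\{|z_x|\le1\}$. Each coordinate has variance at most $1$, so $\gamma(K)\ge0.68^k$. The bound $\Pr(\chi^2_h\le\theta h)\le(e\theta)^{h/2}$ gives

$$\gamma\{\|z\|^2\le k/4000\}\le(e/2000)^{k/4}<0.2^k .$$

Thus $\|z\|_1\ge\|z\|^2\ge k/4000$ with probability at least $0.9$. Put $\eta=8000\varepsilon\le1$ and $p_z=(\mathbf 1+\eta z)/k$. This is always a probability vector, and it is $\varepsilon$-far from $u$ with probability at least $0.9$.

Anderson's inequality [19] states that translating a symmetric convex set cannot increase its Gaussian measure. Hence, for $\theta\in\mathcal E$,

$$\mathbb E\,e^{\langle\theta,z\rangle}=e^{\|\theta\|^2/2}\,\frac{\gamma(K-\theta)}{\gamma(K)}\le e^{\|\theta\|^2/2}.\tag{5}$$

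Now condition on all the $U_a$ and $Z_i$. Write $H_i=H(W_i^{Z_i})$ and $T=(4\alpha^2\eta^2/k)\sum_i\Pi H_i\Pi$. Let $Q_0$ be the law of the messages under $u$, and let $Q_1$ be their law under $p_z$, averaged over $z$.

A single message $y$ has likelihood ratio $1+\eta\langle v_y,z\rangle/(k\bar v_y)$. With $z'$ an independent copy of $z$, it follows that

$$1+\chi^2(Q_1\|Q_0)=\mathbb E\prod_i\left(1+\frac{4\alpha^2\eta^2}{k}\,z^{\mathsf T}H_iz'\right)\le\mathbb E\,e^{z^{\mathsf T}Tz'}.$$

Each factor is nonnegative, being the expectation of a product of two likelihood ratios.

Suppose that $\|T\|_F^2\le1/2$, and let $g$ be an independent standard Gaussian vector. Two applications of Eq. (5) give

$$\mathbb E\,e^{z^{\mathsf T}Tz'}\le\mathbb E\,e^{\|Tz'\|^2/2}=\mathbb E\,e^{\langle Tg,z'\rangle}\le\mathbb E\,e^{\|Tg\|^2/2}=\det(I-T^2)^{-1/2}.$$

The last expression is at most $(1-\|T\|_F^2)^{-1/2}\le1+\|T\|_F^2$. Therefore $d_{\rm TV}(Q_0,Q_1)\le2\|T\|_F$. This bound also holds, trivially, when $\|T\|_F^2>1/2$.

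Success requires $\mathbb E\,d_{\rm TV}(Q_0,Q_1)\ge0.9\cdot\frac23-\frac13>\frac14$. Hence $\mathbb E\|T\|_F^2\ge1/64$, which is the claim. ∎

### 5.2 The common-source rule

Lemma 4 says that the users' information matrices must overlap substantially. The next proposition limits the overlap that a network can create, and it is the main step of the lower bound.

Let $U_{(i)}=(U_a)_{a:\,i\in F_a}$ denote the noiseless bits of user $i$. In the rest of this section, each $H_i$ is an arbitrary function of these bits whose values are symmetric matrices with $0\preceq H_i\preceq I$. We write $M=M(U)=\sum_iH_i(U_{(i)})$.

**Proposition 2 (Common-source rule).** For every network and every matrix dimension,

$$\mathbb E\|M\|_F^2\le31\,\|\mathbb EM\|_F^2+60\sum_iw_i\,\mathbb E\operatorname{tr}H_i .$$

In particular, if $\operatorname{tr}H_i\le L$ for all $i$, the last term is at most $60L\,P(\mathcal B)$.

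The proof is in Appendix A. For users whose greedy weights agree within a factor of two, a second-moment estimate suffices. Adding these estimates by the triangle inequality would lose a factor $\log n$. We avoid that loss with a fourth-moment estimate. Together with positivity, it bounds the covariance between two scales by a quantity that decays geometrically with their distance.

### 5.3 Rules for noisy and short seeds

Two noisy copies of a bit have correlation $\rho^2$, so one might expect the network term to be multiplied by $\rho^2$. Positivity improves this factor to $\rho^4$.

**Proposition 3 (Noise rule).** If $\operatorname{tr}H_i\le L$ for all $i$, then

$$\mathbb E\Big\|\sum_iH_i(Z_i)\Big\|_F^2\le nL+64\,\|\mathbb EM\|_F^2+120\,\rho^4L\,P(\mathcal B).$$

*Proof.* For $r\in[-1,1]$, obtain $U'$ by multiplying the bits of $U$ by independent signs of mean $r$. The Fourier expansion $M(U)=\sum_A\widehat M(A)\prod_{a\in A}U_a$ gives

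$$\varphi(r):=\mathbb E\langle M(U),M(U')\rangle=\sum_Ar^{|A|}\,\|\widehat M(A)\|_F^2 .$$

Both $M(U)$ and $M(U')$ are positive semidefinite, so $\varphi\ge0$ on all of $[-1,1]$. Adding $\varphi(-r)$ cancels the terms of odd degree, and we get

$$\varphi(r)\le\varphi(r)+\varphi(-r)\le2\|\mathbb EM\|_F^2+2r^2\,\mathbb E\|M\|_F^2.\tag{6}$$

Take $r=\rho^2$. For $i\ne j$, the pair $(Z_i,Z_j)$ has the same law as $(U_{(i)},U'_{(j)})$. The terms with $i=j$ in $\varphi(\rho^2)$ are nonnegative, and $\|H_i\|_F^2\le L$. Hence

$$\mathbb E\Big\|\sum_iH_i(Z_i)\Big\|_F^2\le nL+\varphi(\rho^2).$$

The claim follows from Eq. (6) and Proposition 2. ∎

The next observation plays the role that the count of public seeds plays in Ref. [4]. It needs only a bound on the number of bits seen by each user.

**Lemma 5 (Budget rule).** Suppose that each user receives at most $s$ bits. For $B\subseteq[n]$, let $M_B=\sum_{i\in B}H_i(U_{(i)})$. Then

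$$\mathbb E\|M_B\|_F^2\le2^s\|\mathbb EM_B\|_F^2 .$$

*Proof.* Each value of $U_{(i)}$ has probability at least $2^{-s}$, so $H_i\preceq2^s\,\mathbb EH_i$ always. Thus $M_B\preceq2^s\,\mathbb EM_B$. Take the inner product with $M_B$, and then the expectation. ∎

## 6 Deriving the Characterization

We now prove Theorem 1. Since $\Psi\ge n^2/D$ and $D\le\Lambda$, in both settings

$$n\le\sqrt{\Lambda\Psi}.\tag{7}$$

### 6.1 Feasibility

Suppose that $\Psi\ge C_0\Lambda$. By Eq. (7), $n\le\Psi/\sqrt{C_0}$. For large $C_0$, this makes the additive term $n$ of Lemma 3 negligible in each case below.

First suppose that $n^2/D\ge\Psi/2$. Apply Lemma 3 to the complete network with $m=N$. For that network,

$$P_N=\min_b\left\{\frac{b^2}{N}+(n-b)^2\right\}\ge\frac{n^2}{N+1}\ge c\Psi .$$

We obtain an $N$-balanced family with $\Gamma\ge c\Psi$. Case 3 of Proposition 1 applies, since it does not require the sets to be faces of $\mathcal B$.

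Otherwise, the second term of $\Psi$ is at least $\Psi/2$. In setting (a), this gives $P(\mathcal B)\ge\rho^4P(\mathcal B)\ge\Psi/2$. Lemma 3 with $m=1$ yields a family of faces with $\Gamma\ge cP(\mathcal B)$. Hence $\rho^4\Gamma\ge c\Psi$, and case 1 applies.

In setting (b), take $m=\max(1,N/2^s)$. If $m=1$, then $P_m(\mathcal B)\ge P(\mathcal B)/2\ge\Psi/4$. If $m=N/2^s$, then $N\le CD$ gives $P_m(\mathcal B)\ge c\Psi$. Lemma 3 yields an $m$-balanced family of faces with $\Gamma\ge c\Psi$, and case 2 applies.

### 6.2 Infeasibility

Suppose that a protocol succeeds. In setting (b), let $B$ attain the minimum in the definition of $\Psi$. In setting (a), let $B=\emptyset$. Put

$$A=\sum_i\mathbb E\,H(W_i^{Z_i}),\qquad A_B=\sum_{i\in B}\mathbb E\,H(W_i^{Z_i}).$$

Following Ref. [1], we perturb only in directions to which the protocol is insensitive on average. By Eq. (4), at most $k/8$ eigenvalues of $A$ exceed $8nL/k$. Likewise, at most $k/8$ eigenvalues of $A_B$ exceed $8|B|L/k$. Let $\mathcal E$ be the orthogonal complement of $\mathbf 1$ and of the corresponding eigenvectors. Its dimension is at least $k-1-k/4\ge k/2$.

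Let $\Pi$ project onto $\mathcal E$, and set $H_i(z)=\Pi H(W_i^z)\Pi$. These matrices still satisfy Eq. (4). Since $Z_i$ and $U_{(i)}$ have the same law, $\mathbb EM=\Pi A\Pi$ and $\mathbb EM_B=\Pi A_B\Pi$. For a positive semidefinite matrix, the squared Frobenius norm is at most the largest eigenvalue times the trace. Thus

$$\|\mathbb EM\|_F^2\le\frac{8Ln^2}{D},\qquad\|\mathbb EM_B\|_F^2\le\frac{8L|B|^2}{D}.\tag{8}$$

In setting (a), Lemma 4, Proposition 3 and Eq. (8) give

$$cL\Lambda\le nL+512\,L\Psi .$$

Together with Eq. (7), this implies $\Psi\ge c\Lambda$.

In setting (b), apply Lemma 5 to $M_B$. Apply Proposition 2, on the network $\mathcal B\setminus B$, to $M-M_B$, whose mean lies between $0$ and $\mathbb EM$. With Lemma 4 and Eq. (8), we obtain

$$cL\Lambda\le2\,\mathbb E\|M_B\|_F^2+2\,\mathbb E\|M-M_B\|_F^2\le\frac{16L\,2^s|B|^2}{D}+\frac{496\,Ln^2}{D}+120L\,P(\mathcal B\setminus B).$$

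The right side is at most $496L\Psi$, so again $\Psi\ge c\Lambda$. Choosing $c_0$ below both constants completes the proof of Theorem 1. ∎

## 7 Conclusion

We have determined, up to absolute constants, when distributed uniformity testing is feasible on an arbitrary network of shared randomness. The network matters through the best way to divide its users into groups with a common source. Noise multiplies the value of this division by $\rho^4$, and a finite budget limits how much of the value can come from a few large groups.

Our result does not cover every variant. The lower bound assumes that $\varepsilon$ is below an absolute constant, and privacy is treated only for $\alpha\le1$. Two further problems remain open. The first is to find the rate for seeds that are both noisy and short. The second is to allow a separate correlation $\rho_{iF}$ for each user $i$ and source $F$. For the latter, a natural candidate to replace $\rho^4P(\mathcal B)$ is the maximum of $\sum_F\big(\sum_{i\text{ assigned to }F}\rho_{iF}^2\big)^2$ over assignments of users to sources. We have not proved this.

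## Appendix A: Proof of the Common-Source Rule

Order the bits as $U_1,U_2,\dots$. For a symmetric matrix $G$ that is a function of them, define

$$\|G\|_{L^2}=(\mathbb E\|G\|_F^2)^{1/2},\qquad \Delta_aG=\mathbb E[G\mid U_{\le a}]-\mathbb E[G\mid U_{<a}],\qquad Q(G)=\sum_a(\Delta_aG)^2 .$$

Orthogonality of martingale differences gives $\mathbb E\,Q(G)=\mathbb E(G-\mathbb EG)^2$. If $G$ depends only on the bits of user $i$, then by independence so do $\Delta_aG$ and $Q(G)$. In that case $\Delta_aG=0$ unless $i\in F_a$.

We need two known estimates, and we include their short proofs. The first is a form of the variance drop lemma of Ref. [20].

**Lemma 6 (Variance drop).** Let $J$ be a set of users with $|F_a\cap J|\le g$ for every $a$. If each $G_i$ depends only on the bits of user $i$, then

$$\Big\|\sum_{i\in J}(G_i-\mathbb EG_i)\Big\|_{L^2}^2\le g\sum_{i\in J}\|G_i\|_{L^2}^2 .$$

*Proof.* The left side equals $\sum_a\|\sum_{i\in F_a\cap J}\Delta_aG_i\|_{L^2}^2$. Apply Cauchy–Schwarz to the inner sum, and use $\sum_a\|\Delta_aG_i\|_{L^2}^2\le\|G_i\|_{L^2}^2$. ∎

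The second is a fourth-moment case of the noncommutative Burkholder–Gundy inequalities of Ref. [21].

**Lemma 7 (Square function).** Let $X=G-\mathbb EG$. Then each of $\|X^2\|_{L^2}$ and $\|Q(G)\|_{L^2}$ is at most $6$ times the other.

*Proof.* Write $\Delta_a=\Delta_aG$, $Q=Q(G)$ and $Y_a=\sum_{b<a}\Delta_b$. Then

$$X^2-Q=\sum_a(Y_a\Delta_a+\Delta_aY_a),$$

and the summands are martingale differences.

Because $U_a$ is a uniform sign, $\Delta_a$ is $U_a$ times a function of $U_{<a}$. Thus $\Delta_a^2$ is a function of $U_{<a}$. Also $Y_a^2\preceq\mathbb E[X^2\mid U_{<a}]$. Therefore

$$\|X^2-Q\|_{L^2}^2\le4\sum_a\mathbb E\langle Y_a^2,\Delta_a^2\rangle\le4\,\mathbb E\langle X^2,Q\rangle .$$

Expanding the left side and applying Cauchy–Schwarz gives

$$\|X^2\|_{L^2}^2+\|Q\|_{L^2}^2\le6\,\|X^2\|_{L^2}\|Q\|_{L^2},$$

which implies both bounds. ∎

*Proof of Proposition 2.* For $t=0,1,2,\dots$, let $J_t=\{i:2^{t-1}<w_i\le2^t\}$. By Lemma 1, $|F_a\cap J_t|\le2^t$ for every $a$. Define

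$$M_t=\sum_{i\in J_t}H_i,\qquad X_t=M_t-\mathbb EM_t,\qquad b_t=2^t\,\mathbb E\operatorname{tr}M_t,\qquad q_t=\|\mathbb EM_t\|_F^2+b_t .$$

The matrices $\mathbb EM_t$ have nonnegative inner products with each other, and $2^t<2w_i$ on $J_t$. Hence

$$\sum_tq_t\le\|\mathbb EM\|_F^2+2\sum_iw_i\,\mathbb E\operatorname{tr}H_i.\tag{9}$$

**Second moment at one scale.** Since $\|H_i\|_F^2\le\operatorname{tr}H_i$, Lemma 6 gives

$$\|X_t\|_{L^2}^2\le b_t,\qquad\|M_t\|_{L^2}^2\le q_t.\tag{10}$$

**Fourth moment at one scale.** For symmetric matrices $A_1,\dots,A_g$, we have $(\sum_iA_i)^2\preceq g\sum_iA_i^2$, because the difference is $\sum_{i<j}(A_i-A_j)^2$. Applying this to each $\Delta_aM_t$ yields

$$0\preceq Q(M_t)\preceq2^t\sum_{i\in J_t}Q(H_i).\tag{11}$$

The matrices $Q(H_i)$ satisfy

$$0\preceq\mathbb E\,Q(H_i)\preceq\mathbb EH_i^2\preceq\mathbb EH_i .$$

Since $-I\preceq H_i-\mathbb EH_i\preceq I$, Lemma 7 also gives

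$$\|Q(H_i)\|_{L^2}^2\le36\,\mathbb E\operatorname{tr}(H_i-\mathbb EH_i)^4\le36\,\mathbb E\operatorname{tr}(H_i-\mathbb EH_i)^2\le36\,\mathbb E\operatorname{tr}H_i .$$

Each $Q(H_i)$ depends only on the bits of user $i$, so Lemma 6 applies to these matrices as well. Separating the mean from the fluctuation, we find

$$\Big\|\sum_{i\in J_t}Q(H_i)\Big\|_{L^2}^2\le\|\mathbb EM_t\|_F^2+36\,b_t\le36\,q_t .$$

Combining this with Eq. (11) and Lemma 7,

$$\|X_t^2\|_{L^2}\le36\cdot2^t\sqrt{q_t}.\tag{12}$$

**Two different scales.** Let $r<t$, and put $\theta=3\cdot2^{(r+t)/2}$. The inequality $x\le\theta+x^2/(4\theta)$, applied to eigenvalues, gives

$$X_r\preceq\theta I+\frac{X_r^2}{4\theta}.$$

Since $\mathbb EX_r=0$, we have $\mathbb E\langle X_t,X_r\rangle=\mathbb E\langle M_t,X_r\rangle$. Since $M_t\succeq0$, we may pair it with the matrix inequality above. By Eqs. (10) and (12),

$$\mathbb E\langle X_t,X_r\rangle\le\theta\,\mathbb E\operatorname{tr}M_t+\frac{\|M_t\|_{L^2}\|X_r^2\|_{L^2}}{4\theta}\le3\cdot2^{(r-t)/2}\left(b_t+\sqrt{q_rq_t}\right).$$

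**Summing over scales.** Let $\kappa=\sum_{j\ge1}2^{-j/2}=1+\sqrt2$. Using $b_t\le q_t$ and $\sqrt{q_rq_t}\le(q_r+q_t)/2$,

$$\|M-\mathbb EM\|_{L^2}^2=\sum_t\|X_t\|_{L^2}^2+2\sum_{r<t}\mathbb E\langle X_t,X_r\rangle\le(1+12\kappa)\sum_tq_t\le30\sum_tq_t .$$

Adding $\|\mathbb EM\|_F^2$ and applying Eq. (9) gives the stated inequality. The last assertion of the proposition follows from $\sum_iw_i\le P(\mathcal B)$. ∎
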